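# Imitation Learning without Boundary Samples: How Much Safety Expert Rollouts Can Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosner, Yue and Ames showed that a Lipschitz controller inherits safety from a robust control barrier function expert if it fits the expert on a net of the safe set's boundary. We determine how much of this guarantee survives when the net is replaced by $N$ ordinary expert rollouts. We consider feedback-linearizable plants with matched additive noise of amplitude $\sigma$, and long rollouts that start on an invariant set of the expert. We let $\sigma\to0$ with $\sigma^2\log N$ fixed. For every Lipschitz expert and all large $L$, some $L$-Lipschitz controller fits the rollouts exactly and fails with probability at least $N^{-1-CL^{-(2-1/\kappa)}}$, where $\kappa$ is the controllability index. Experts with a stable linear closed loop attain this rate, up to the value of $C$, when the data stay well inside the safe set. For the single integrator and $\ell$-Lipschitz gradient experts, the best rate is $N^{-1-\ell/L}$ for every $L\ge\ell$, and so is never better than $N^{-2}$. Exponentially many rollouts can therefore guarantee less than a fixed number of boundary samples.

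## I. Introduction

Imitation learning (IL) fits a controller to the actions of an expert. The data are usually recorded while the expert runs, so they say little about the states that the expert avoids [1]. For a safe expert, these include the states closest to failure.

Control barrier functions (CBFs) express safety as forward invariance [2], and input-to-state safety accounts for errors in the input [3]. Cosner, Yue and Ames [4] used these tools to transfer safety from a robust expert to an end-to-end controller. Their guarantee holds for every controller that is *CBF-compliant*, meaning that it is Lipschitz near the boundary of the safe set and accurate on a net of that boundary. Net conditions also appear in the learning of barrier functions [5], and synthesized camera views have been used to build invariant sets for visuomotor policies [6].

The boundary net in [4] is exogenous: the system has to be placed at the edge of failure. It would be a substantial improvement to replace the net by the expert's own rollouts. There is reason to hope for this. Noise pushes the expert outward, a robust expert pushes back, and a Lipschitz learner must keep pushing back for some distance beyond the data.

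Existing theory for rollouts does not measure this effect. For deterministic experts, errors of order $1/N$ are known in tabular problems [7] and for finite policy classes [8]. Closest to our question, Koochakzadeh and Makin [9] bound the probability that a learned controller violates a Lyapunov condition. They obtain a rate of order $1/N$ under a supplied coverage coefficient, with a matching lower bound on a constructed family. Simchowitz, Pfrommer and Jadbabaie [10] construct systems in which imitation errors compound exponentially, and noise injection is a known remedy [11], [12].

This paper gives a lower bound that holds for each plant in our class and each Lipschitz expert, and shows that its order is attained. In the small-noise regime of Section II, with $L$ large, Lipschitz extrapolation can improve on $1/N$, but the best exponent it can guarantee is

$$1+\Theta\big(L^{-(2-1/\kappa)}\big).$$

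Here $L$ is the learner's Lipschitz constant, $\kappa$ is the controllability index, and the expert's Lipschitz constant is held fixed. The bound also applies to DAgger, and it separates rollouts exponentially from the boundary samples of [4]. As in [4], the results concern guarantees that hold for all Lipschitz controllers fitting the data.

The reduction of exit probabilities to minimum-energy control is classical [13], [14], as is the $t^{2\kappa-1}$ scaling of short-time Gramians [15]. Our main step is the construction of an unsafe controller from a moving barrier that encloses the data of an arbitrary expert.

## II. Problem Setup

We consider control-affine systems with matched noise:

$$dx=\big(f(x)+g(x)u\big)\,dt+\sigma B\,dW,\qquad f(x)=Ax+Bq(x),\quad g(x)=BQ(x).\tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $W$ is a standard Brownian motion in $\mathbb R^m$, and $(A,B)$ is controllable. The maps $q$ and $Q$ are globally Lipschitz, each $Q(x)$ is invertible, and $Q$ and $Q^{-1}$ are bounded. This is the form of a feedback-linearizable plant in linearizing coordinates. Norms are Euclidean and $y_+=\max\{y,0\}$.

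The *controllability index* $\kappa$ is the least integer such that $[B\ AB\ \cdots\ A^{\kappa-1}B]$ has rank $n$. We write

$$\vartheta=2-1/\kappa .$$

### A. Imitation Learning

An *$\ell$-expert*, for $\ell>0$, is a controller $k$ such that both $k$ and $p=q+Qk$ are $\ell$-Lipschitz. Its noiseless closed loop is $f_{\rm cl}(x)=Ax+Bp(x)$, with flow $\Phi_t$.

Every episode lasts $H$ time units. Its initial state is drawn, independently of the noise, from a fixed law whose support $X_0$ is compact and satisfies

$$\Phi_t(X_0)=X_0\quad\text{for all }t.\tag{2}$$

For example, $X_0$ may be an equilibrium or a periodic orbit. Condition (2) expresses that the system starts in normal operation and is not reset to specially chosen states.

The dataset $\mathcal D$ consists of all states visited in $N$ independent expert episodes, each labeled exactly by $k$. We fix $v>0$ and let $\sigma\to0$ with

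$$N=\lceil e^{v/\sigma^2}\rceil.\tag{3}$$

In this regime the data fill a region of fixed size, as Proposition 1 will show.

The compliance conditions of [4] involve the network $k_\theta$ and the sensor $c$ only through $\pi=k_\theta\circ c$, so we work directly with $\pi$. If the sensor is injective, every state feedback has this form.

### B. Safety and Control Barrier Functions

The safe set $\mathcal C=\{h\ge0\}$ is compact with diameter $D$. The function $h$ is continuously differentiable with $0$ as a regular value, and $X_0\subset\operatorname{Int}\mathcal C$. The expert in [4] satisfies the robust CBF inequality

$$L_fh+L_gh\,k-\varphi\|L_gh\|^2-a-b\|k\|\ge-\alpha(h),\tag{4}$$

where $\varphi,a,b\ge0$ and $\alpha$ is an extended class $\mathcal K_\infty$ function. Our lower bound holds for all $\ell$-experts, whether or not they satisfy (4).

**Definition 1 (Risk).** The *risk* $\mathcal R(\pi)$ is the probability that an episode of (1) with $u=\pi(x)$ leaves $\mathcal C$.

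## III. Safety under Small Noise

This section converts risk into a deterministic quantity. It then establishes two continuity properties of the expert's closed loop.

### A. Energy and Risk

A *path of $\pi$* is a solution of

$$\dot x=f(x)+g(x)\pi(x)+Bw(t),\qquad x(0)\in X_0,$$

on a finite interval, with $w\in L^2$. Its *energy* is $\frac12\int\|w\|^2$. An *expert path* is a path of $k$. Let $\mathcal A_H$ be the set of states visited during $[0,H]$ by expert paths of energy at most $v$.

**Theorem 1 (Schilder, [16, Thm. 5.2.3]).** Consider continuous $\omega:[0,H]\to\mathbb R^m$ with $\omega(0)=0$, under the uniform norm. Let $\mathcal E(\omega)=\frac12\int\|\dot\omega\|^2$ if $\omega$ is absolutely continuous, and $\mathcal E(\omega)=\infty$ otherwise. The sublevel sets of $\mathcal E$ are compact. For open $O$ and closed $Z$,

$$\liminf_{\sigma\to0}\sigma^2\log\mathbb P(\sigma W\in O)\ge-\inf_O\mathcal E,\qquad \limsup_{\sigma\to0}\sigma^2\log\mathbb P(\sigma W\in Z)\le-\inf_Z\mathcal E .$$

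**Proposition 1.** Fix $H$ and $L\ge\ell$.

1. If a path of a Lipschitz controller $\pi$ has energy $I$ and leaves $\mathcal C$ by time $H$, then $\liminf_{\sigma\to0}\sigma^2\log\mathcal R(\pi)\ge-I$.
2. Let $S$ be compact and nonempty, and let $\Pi_\eta$ be the set of $L$-Lipschitz $\pi$ with $\|\pi-k\|\le\eta$ on $S$. Suppose that paths of members of $\Pi_0$ need energy at least $I$ to reach $\partial\mathcal C$. Then for each $\delta>0$ there is $\eta>0$ such that $\sup_{\Pi_\eta}\mathcal R\le e^{-(I-\delta)/\sigma^2}$ for all small $\sigma$.
3. The set $\mathcal A_H$ is compact, and the Hausdorff distance from $\mathcal D$ to $\mathcal A_H$ tends to zero in probability.

*Proof.* By Grönwall's inequality, the solution of

$$x(t)=x(0)+\int_0^t(f+g\pi)(x(s))\,ds+B\omega(t)$$

depends continuously on $(x(0),\pi,\omega)$. Here $\pi$ ranges over maps with a common Lipschitz constant, under locally uniform convergence. Every neighborhood of a point of $X_0$ has positive initial probability. Theorem 1 therefore shows that an open set entered by a path of energy $I$ is entered by an episode with probability at least $e^{-(I+o(1))/\sigma^2}$. This gives part 1.

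For part 2, let $Z_\eta$ be the set of $\omega$ for which some $\pi\in\Pi_\eta$ and some $x(0)\in X_0$ produce a solution touching $\partial\mathcal C$ by time $H$. The family $\Pi_\eta$ is compact by the Arzelà–Ascoli theorem. Hence $Z_\eta$ is closed and decreases to $Z_0$ as $\eta\downarrow0$. The compact set $\{\mathcal E\le I-\delta/2\}$ misses $Z_0$, so it misses some $Z_\eta$. Apply Theorem 1 to that set.

For part 3, $\mathcal A_H$ is a continuous image of $X_0\times\{\mathcal E\le v\}\times[0,H]$, so it is compact. Fix $\eta>0$. The set of $\omega$ that take the expert from some point of $X_0$ to distance at least $\eta$ from $\mathcal A_H$ is closed and misses $\{\mathcal E\le v\}$. The infimum of $\mathcal E$ over this set thus exceeds $v$. By a union bound and (3), with probability tending to one no episode reaches that distance.

Conversely, cover $\mathcal A_H$ by finitely many open balls of radius $\eta/2$ centered on it. Scaling $w$ down slightly shows that each ball is entered by an expert path of energy less than $v$. For some $\delta>0$ and all small $\sigma$, the probability that all $N$ episodes miss the ball is then at most $\exp(-e^{\delta/\sigma^2})$. ∎

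### B. Continuity Properties

Let $\rho(x)$ be the infimum of $\|w\|_{L^2}$ over expert paths, of any duration, that end at $x$. Thus $\rho^2/2$ is the quasi-potential [13]. By (2), any expert path can be preceded by an arbitrarily long segment with $w=0$.

**Proposition 2.** The function $\rho$ is $C_1$-Lipschitz, where $C_1$ depends only on $(A,B,\ell)$. If $A=0$ and $B=I$, one may take $C_1=\sqrt{2\ell}$.

*Proof.* Take an expert path $x(t)$ of duration $T\ge1$ and a vector $\xi$. By controllability, there is a solution of $\dot\Delta=A\Delta+Bu$ that vanishes before time $T-1$ and has $\Delta(T)=\xi$, with $\|u\|_{L^2}+\|\Delta\|_{L^2}\le C\|\xi\|$. Then $x+\Delta$ is an expert path with disturbance

$$w+u+p(x)-p(x+\Delta).$$

Its norm exceeds that of $w$ by at most $\|u\|_{L^2}+\ell\|\Delta\|_{L^2}$, which proves the first claim.

For the second, use $\Delta(t)=\xi\sinh(\ell t)/\sinh(\ell T)$. The change in the disturbance is at most $\ell\|\xi\|e^{\ell t}/\sinh(\ell T)$. The $L^2$ norm of this bound tends to $\sqrt{2\ell}\,\|\xi\|$ as $T\to\infty$. ∎

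Next we choose a direction that responds as slowly as possible to the input. Take a unit vector $\nu$ with $\nu^\top A^jB=0$ for $0\le j\le\kappa-2$. By the definition of $\kappa$, such a vector exists and $\nu^\top A^{\kappa-1}B\ne0$. Hence there are $\beta>0$ and a unit vector $d\in\mathbb R^m$ such that

$$\nu^\top e^{-At}B=\beta t^{\kappa-1}d^\top+O(t^\kappa).\tag{5}$$

Define $\zeta_t(x)=\nu^\top\Phi_{-t}(x)$.

**Proposition 3.** For each $\epsilon\in(0,\frac12]$ there is $t_0\in(0,1]$, depending only on $(A,B,\ell,\epsilon)$, with the following properties. For $t\in[0,t_0]$, the function $\zeta_t$ is $(1+\epsilon)$-Lipschitz. Along any solution of $\dot x=f_{\rm cl}(x)+Bu(t)$ with $u$ integrable, for almost every $t\in[0,t_0]$,

$$\Big|\frac{d}{dt}\zeta_t(x(t))-\beta t^{\kappa-1}d^\top u(t)\Big|\le\epsilon\beta t^{\kappa-1}\|u(t)\|.\tag{6}$$

*Proof.* The first claim follows from Grönwall's inequality. For a fixed vector $u$, let $\Delta(t)=\Phi_{-t}(x+Bu)-\Phi_{-t}(x)$. On $[0,1]$ we have $\|\Delta\|\le C\|u\|$ and

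$$\Delta(t)=e^{-At}Bu-\int_0^te^{-A(t-s)}B\,\xi(s)\,ds,\qquad\|\xi(s)\|\le\ell\|\Delta(s)\|.$$

Applying (5) to both terms gives, uniformly in $x$,

$$\zeta_t(x+Bu)-\zeta_t(x)=\beta t^{\kappa-1}d^\top u+O(t^\kappa\|u\|).\tag{7}$$

The function $t\mapsto\zeta_t(x(t))$ is absolutely continuous. For almost every $t$, we have $x(t+s)=\Phi_s(x(t))+sBu(t)+o(s)$. Also $\zeta_{t+s}(\Phi_s(x(t)))=\zeta_t(x(t))$. By (7), the derivative is therefore $\beta t^{\kappa-1}d^\top u(t)+O(t^\kappa\|u(t)\|)$. This gives (6) for small $t_0$. ∎

## IV. Main Result

We first state the analogue of CBF-compliance for rollout data.

**Definition 2 (Rollout-Compliance).** Let $L\ge\ell$. A controller is *rollout-compliant* if it is $L$-Lipschitz on $\mathbb R^n$ and equals $k$ on $\mathcal D$. Let $\mathcal R^*$ be the supremum of the risk over all such controllers.

Thus $\mathcal R^*$ is the best risk bound that follows from a perfect fit and a Lipschitz bound, even when the plant and the expert are known to the analyst.

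**Definition 3 (Rates).** We write $\mathcal R^*\succeq N^{-\gamma}$ if, for every $\delta>0$ and every sufficiently long fixed horizon $H$, the inequality $\mathcal R^*\ge N^{-\gamma-\delta}$ holds on an event whose probability tends to one as $\sigma\to0$. We define $\mathcal R^*\preceq N^{-\gamma}$ in the same way, using $\mathcal R^*\le N^{-\gamma+\delta}$.

**Theorem 2.** There is a constant $C$, depending only on the plant (1), $D$ and $\ell$, with the following property. For every $\ell$-expert, every initial law satisfying (2), every $v>0$ and every $L\ge C\log(e+1/v)$,

$$\mathcal R^*\succeq N^{-1-CL^{-(2-1/\kappa)}}.$$

For each $\delta$ in Definition 3, the bound is witnessed by one $L$-Lipschitz controller $\pi^\dagger$. It does not depend on $\sigma$, $H$ or the data, and it equals $k$ on an open set containing every $\mathcal A_H$.

**Remark 1.** The expert may be far safer than this. If its paths need energy $v^*$ to reach $\partial\mathcal C$, its own risk is at most $N^{-v^*/v+o(1)}$. The lower bound does not involve $v^*$.

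*Proof.* Fix $\epsilon\in(0,\frac12]$ and take $t_0$ from Proposition 3. The value $\epsilon=\frac12$ suffices here, but Section V uses small $\epsilon$. Fix $r>\sqrt{2v}$ and let

$$\mathcal O=\{x:\rho(x)<r\}.$$

This set is open and contains every $\mathcal A_H$. By Proposition 1, any $L$-Lipschitz controller equal to $k$ on $\mathcal O$ is rollout-compliant with probability tending to one. We construct such a controller with a path of small energy that leaves $\mathcal C$.

If $\mathcal O\not\subset\mathcal C$, then $\pi^\dagger=k$ has such a path with energy below $r^2/2$. So assume $\mathcal O\subset\mathcal C$, and set

$$z^*=\sup_{x\in\mathcal O}\nu^\top x,\qquad M=\tfrac12(1+\epsilon)^2\beta^2C_1r .$$

*Step 1: a moving barrier around the data.* We claim that

$$\zeta_t(x)\le z^*+M\frac{t^{2\kappa-1}}{2\kappa-1}\qquad\text{for all }x\in\mathcal O,\ t\in[0,t_0].\tag{8}$$

Take an expert path to $x$ with $\|w\|_{L^2}<r$ and duration at least $t_0$. Let $x'$ be its state $t$ time units before the end, and let $\mu$ be the $L^2$ norm of $w$ on this last stretch. Then

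$$\rho(x')<\sqrt{r^2-\mu^2}\le r-\frac{\mu^2}{2r}.$$

By Proposition 2, the point $x'+\nu\mu^2/(2rC_1)$ lies in $\mathcal O$. Hence $\nu^\top x'\le z^*-\mu^2/(2rC_1)$. Integrating (6) over the last stretch and using the Cauchy–Schwarz inequality gives

$$\zeta_t(x)\le z^*-\frac{\mu^2}{2rC_1}+(1+\epsilon)\beta\mu\sqrt{\frac{t^{2\kappa-1}}{2\kappa-1}}.$$

Maximizing over $\mu$ proves (8).

*Step 2: the controller.* Define

$$U(x)=\max_{0\le t\le t_0}\Big(\zeta_t(x)-z^*-M\frac{t^{2\kappa-1}}{2\kappa-1}\Big).$$

This function is $(1+\epsilon)$-Lipschitz and is nonpositive on $\mathcal O$. Since $X_0\subset\mathcal O\cap\mathcal C$, it satisfies $U\le2D$ on $\mathcal C$. Set

$$\pi^\dagger(x)=k(x)+\Lambda\min\{U(x)_+,2D\}\,Q(x)^{-1}d,\qquad 
\Lambda=\frac{L-\ell}{(1+\epsilon)\sup\|Q^{-1}\|+2D\operatorname{Lip}(Q^{-1})}.\tag{9}$$

Then $\pi^\dagger$ is $L$-Lipschitz and equals $k$ on $\mathcal O$. Inside $\mathcal C$ its paths satisfy

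$$\dot x=f_{\rm cl}(x)+B\big(\Lambda U(x)_+\,d+w\big).$$

*Step 3: the escape.* Put $\lambda=(1-\epsilon)\beta\Lambda$ and $\psi(t)=\lambda t^\kappa/\kappa$. A change of variables gives

$$S_\lambda:=\int_0^\infty t^{2\kappa-2}e^{-\psi}dt=\Gamma(\vartheta)\kappa^{\vartheta-1}\lambda^{-\vartheta},\qquad\int_0^\infty t^{2\kappa-2}e^{-2\psi}dt=2^{-\vartheta}S_\lambda.\tag{10}$$

Choose $x^*\in\mathcal O$ with $\nu^\top x^*\ge z^*-\epsilon MS_\lambda/4$, and reach it by an expert path of energy less than $r^2/2$. This path stays in $\mathcal O$, so it is also a path of $\pi^\dagger$. Restart the clock at $x^*$ and apply

$$w(t)=Jt^{\kappa-1}e^{-\psi(t)}d,\qquad J=\frac{(1+\epsilon)2^\vartheta M}{(1-\epsilon)\beta},\qquad0\le t\le t_0 .$$

Suppose that the state remains in $\mathcal C$ on $[0,t_0]$, and define

$$Y(t)=\zeta_t(x(t))-z^*-M\frac{t^{2\kappa-1}}{2\kappa-1}.$$

Then $Y(t)\le U(x(t))\le2D$. The input $\Lambda U_+d+w$ is a nonnegative multiple of $d$, so (6) gives

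$$\dot Y\ge\lambda t^{\kappa-1}Y+(1+\epsilon)2^\vartheta Mt^{2\kappa-2}e^{-\psi}-Mt^{2\kappa-2}.$$

Multiplying by $e^{-\psi}$ and integrating,

$$e^{-\psi(t_0)}Y(t_0)\ge-\frac\epsilon4MS_\lambda+(1+\epsilon)2^\vartheta M\int_0^{t_0}t^{2\kappa-2}e^{-2\psi}dt-MS_\lambda .$$

By (10), the middle term is at least $(1+\epsilon/2)MS_\lambda$ once $\lambda t_0^\kappa$ exceeds a constant depending on $\epsilon$ and $\kappa$. In that case

$$Y(t_0)\ge\frac\epsilon4MS_\lambda e^{\lambda t_0^\kappa/\kappa}.$$

Now $M$ is at least a constant times $\sqrt v$, and $\lambda$ is proportional to $L-\ell$. The right side therefore exceeds $2D$ when $L\ge C\log(e+1/v)$ with $C$ large. This contradiction shows that the path leaves $\mathcal C$.

*Step 4: the energy.* By (10), the escape costs at most $\frac12J^22^{-\vartheta}S_\lambda$. The total energy is thus at most $\frac{r^2}{2}(1+\chi)$, where

$$\chi=\frac{(1+\epsilon)^6}{(1-\epsilon)^2}\,2^{\vartheta-2}\beta^2C_1^2S_\lambda\le CL^{-\vartheta}.\tag{11}$$

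Apply part 1 of Proposition 1 with any $H$ longer than this path. Since $r^2/2$ may be arbitrarily close to $v$, we obtain $\mathcal R^*\succeq N^{-1-\chi}$. ∎

We next show that the power $2-1/\kappa$ is correct. Let $A_c=A+BK$ be Hurwitz. Define $G\succ0$ and $V$ by

$$A_cG+GA_c^\top+BB^\top=0,\qquad V(x)=\tfrac12x^\top G^{-1}x .$$

**Theorem 3.** Let $k$ be an $\ell$-expert with $p(x)=Kx$ on $\mathcal C$. Suppose that $X_0=\{0\}$ and $\{V\le2v\}\subset\operatorname{Int}\mathcal C$. There is $c>0$, depending only on the plant and $K$, such that for every $L\ge\max\{\ell,1\}$,

$$\mathcal R^*\preceq N^{-1-cL^{-(2-1/\kappa)}}.$$

Every plant (1) has such an expert for some $\ell$: compose $Q^{-1}(Kx-q)$ with the projection onto a ball containing $\mathcal C$.

*Proof.* Along a path of a controller $\pi$, write $s=B^\top G^{-1}x$ and $e=Q(x)(\pi(x)-k(x))$. Inside $\mathcal C$, the Lyapunov equation gives

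$$\dot x=A_cx+B(w+e),\qquad\dot V=-\tfrac12\|s\|^2+s^\top(w+e).\tag{12}$$

In particular, $\dot V\le\frac12\|w\|^2$ wherever $e=0$. Expert paths of energy at most $v$ therefore stay in $\{V\le v\}$, where the dynamics are linear.

It follows that $\mathcal A_H$ contains $\{\frac12x^\top G_H^{-1}x\le v\}$, where $G_H$ is the controllability Gramian of $(A_c,B)$ on $[0,H]$. Since $G_H\to G$, for any $v'\in(0,v)$ we have $\mathcal A_H\supset\{V\le v'\}$ once $H$ is large.

Let $\pi$ be $L$-Lipschitz and equal to $k$ on $\{V\le v'\}$. By parts 2 and 3 of Proposition 1, it suffices to show that its paths need energy at least $v'(1+cL^{-\vartheta})$ to reach $\{V=2v'\}$. Dividing $x$, $w$ and $e$ by $\sqrt{v'}$, we may take $v'=1$. Comparing $x$ with $x/\sqrt{V(x)}$ when $V(x)>1$ gives

$$\|e\|\le C_2L\,(V-1)_+ .\tag{13}$$

*Step 1: $s$ cannot stay small.* Let $\tilde A=A_c+BB^\top G^{-1}$. The Lyapunov equation gives $G^{-1}A_cG=-\tilde A^\top$, and hence

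$$B^\top G^{-1}A_c^{\,j}=(-1)^j(\tilde A^jB)^\top G^{-1}.$$

State feedback preserves the controllability index, so these matrices, for $0\le j<\kappa$, have no common nonzero null vector.

Expand $B^\top G^{-1}e^{A_ct}x$ to degree $\kappa-1$. By equivalence of norms on polynomials, the Taylor polynomial has squared $L^2[0,\tau]$ norm at least a constant times $\tau^{2\kappa-1}\|x\|^2$ for $\tau\le1$. The squared norm of the remainder is $O(\tau^{2\kappa+1}\|x\|^2)$. The forcing in (12) changes $s$ by at most $C\int\|w+e\|$.

Consequently there are $\tau_0\le1$ and $C_3$ such that, on every interval of length $\tau\le\tau_0$ on which $1\le V\le2$,

$$\tau^{2\kappa-1}\le C_3\int\big(\|s\|^2+\|w\|^2+\|e\|^2\big).\tag{14}$$

*Step 2: crossing a thin shell.* Set $\tau=(C_2L)^{-1/\kappa}$, enlarging $C_2$ so that $\tau\le\tau_0$ for $L\ge1$. Fix $\eta\in(0,\frac14]$ with $\eta^2C_3\le\frac19$, and let $\delta=\eta\tau^{2\kappa-1}$.

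Let $t_2$ be the first time at which $V=1+\delta$, and let $t_1$ be the last earlier time at which $V=1$. The energy spent before $t_1$ is at least $1$, because $e=0$ until $V$ first reaches $1$. On $[t_1,t_2]$, (12) and (13) give

$$\|e\|\le\eta\tau^{\kappa-1},\qquad\dot V\le-\tfrac14\|s\|^2+2\|w\|^2+2\|e\|^2 .$$

Split $[t_1,t_2]$ into blocks of length $\tau$ and one shorter block. On a full block, $\int\|e\|^2\le\eta^2\tau^{2\kappa-1}$, so (14) yields

$$\int\|e\|^2\le\tfrac18\int\big(\|s\|^2+\|w\|^2\big).$$

Hence $V$ increases by at most $\frac94\int\|w\|^2$ on that block. On the shorter block it increases by at most $2\int\|w\|^2+2\eta\delta$. Summing,

$$\delta\le\tfrac94\int_{t_1}^{t_2}\|w\|^2+\tfrac12\delta .$$

The crossing therefore costs energy at least $\delta/9=\frac\eta9(C_2L)^{-\vartheta}$. ∎

Letting the learner drive during data collection does not remove the lower bound.

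**Corollary 1 (DAgger).** Under the hypotheses of Theorem 2, suppose that $N$ episodes in total are collected in rounds. Each episode uses a mixture of the expert and the current learned controller, and the expert labels every visited state. With probability tending to one, a learner that returns $\pi^\dagger$ in every round has zero loss in every round.

*Proof.* Couple each episode with the expert episode that has the same initial state and noise. Since $\pi^\dagger=k$ on $\mathcal O$, the two coincide until they leave $\mathcal O$. With probability tending to one, none of them does. ∎

We can now compare the two ways of sampling, with the same expert and the same Lipschitz bound.

**Corollary 2 (Exponential Separation).** Let an $\ell$-expert satisfy (4) on $\mathcal C$ with $\varphi,a>0$. There is $c>0$ such that the following hold for every sufficiently large $L$ and every sufficiently long $H$.

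1. There is a set $S\subset\partial\mathcal C$ of $O(L^{n-1})$ points, independent of $\sigma$, such that for small $\sigma$ every $L$-Lipschitz controller equal to $k$ on $S$ has risk at most $e^{-3c/(L\sigma^2)}$.
2. With $N=\lceil e^{c/(L\sigma^2)}\rceil$ rollouts, $\mathcal R^*\ge e^{-2c/(L\sigma^2)}$ with probability tending to one as $\sigma\to0$.

*Proof.* Part 1 adapts the argument of [4]. Let $r_1=\sqrt{\varphi a}/(4L)$, and let $S$ be an $r_1$-net of $\partial\mathcal C$ with $O(L^{n-1})$ points.

By compactness and regularity, $h\ge c_0\operatorname{dist}(\cdot,\partial\mathcal C)$ on $\mathcal C$ for some $c_0>0$. Put $h_0=c_0r_1$. For large $L$ we have $\alpha(h_0)\le a/2$, and $h>h_0$ on $X_0$.

Every point of the collar $\{0\le h\le h_0\}$ is within $2r_1$ of $S$. There $\|\pi-k\|\le2r_1(L+\ell)\le\sqrt{\varphi a}$, so (4) and completion of the square give

$$\dot h\ge\frac a2-\frac{\|\pi-k\|^2+\|Q^{-1}w\|^2}{2\varphi}\ge-\frac{\|Q^{-1}w\|^2}{2\varphi}.$$

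Crossing the collar costs energy at least $\varphi h_0/\sup\|Q^{-1}\|^2$. Write this number as $4c/L$ and apply part 2 of Proposition 1.

For part 2, apply Theorem 2 with $v=c/L$. For large $L$, both $L\ge C\log(e+L/c)$ and $CL^{-\vartheta}<1$ hold. ∎

## V. Examples

We apply the results to the pendulum studied in [4], and then determine exact constants for the single integrator.

### A. Inverted Pendulum

The pendulum $\ddot\theta=\sin\theta+u$ has the form (1) with $\kappa=2$. Consider the expert $k=-\sin\theta-\theta-\dot\theta$, started at the origin. Then $V=\theta^2+\dot\theta^2$. If the closed disk of radius $\sqrt{2v}$ lies in $\operatorname{Int}\mathcal C$, Theorems 2 and 3 give, for large $L$,

$$N^{-1-CL^{-3/2}}\preceq\mathcal R^*\preceq N^{-1-cL^{-3/2}}.$$

The lower bound holds for every other Lipschitz expert as well, with $C$ depending on its Lipschitz constant.

The power $3/2$ comes from the turning point of the largest recorded swing. Under the expert, $\dot V=-2\dot\theta^2$, so the flow is tangent to the edge of the data at that point. The controller (9) takes over within a time of order $L^{-1/2}$. During that time the expert's damping reduces $V$ only by order $L^{-3/2}$, and this is all that the noise has to make up.

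### B. Single Integrator

Now let $dx=u\,dt+\sigma\,dW$ in $\mathbb R^n$, so that $\kappa=1$.

**Theorem 4.** For the single integrator, the following hold.

1. Fix $\ell,v,\epsilon'>0$. For all sufficiently large $L$, every $\ell$-expert satisfies $\mathcal R^*\succeq N^{-1-(1+\epsilon')\ell/L}$.
2. Suppose that $k=-\nabla\Psi$ is $\ell$-Lipschitz and that $X_0$ consists of one global minimizer of $\Psi$. Then $\mathcal R^*\succeq N^{-1-\ell/L}$ for every $L\ge\ell$. In particular, $\mathcal R^*\succeq N^{-2}$.
3. Suppose that $k(x)=-\ell x$, that $X_0=\{0\}$, and that $\mathcal C$ contains the ball of radius $2\sqrt{v/\ell}$ about the origin. Then $\mathcal R^*\preceq N^{-1-\ell/L}$ for every $L\ge\ell$.

*Proof.* For part 1, use (11) with $\beta=\vartheta=1$, $C_1^2=2\ell$ and $\Lambda=(L-\ell)/(1+\epsilon)$. This gives

$$\chi=\frac{(1+\epsilon)^7}{(1-\epsilon)^3}\cdot\frac{\ell}{L-\ell}.$$

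Choose $\epsilon$ small and then $L$ large.

For part 2, normalize $\min\Psi=0$. Take $r>\sqrt{2v}$ and $\mathcal O=\{\rho<r\}$. As before, we may assume $\mathcal O\subset\mathcal C$. Along an expert path,

$$2\dot\Psi=-2\|\nabla\Psi\|^2+2\nabla\Psi^\top w\le\tfrac12\|w\|^2,$$

so $2\Psi\le r^2/2$ on $\overline{\mathcal O}$. Also $0\le\Psi(x-\nabla\Psi(x)/\ell)\le\Psi(x)-\|\nabla\Psi(x)\|^2/(2\ell)$. Together these give $\|k\|^2\le\ell r^2/2$ on $\overline{\mathcal O}$.

Fix a unit vector $\nu$. Let $x^*$ maximize $\nu^\top x+\|k(x)\|/L$ over $\overline{\mathcal O}$, and let $z$ be the maximum value. Set $\pi=k$ on $\overline{\mathcal O}$ and $\pi=0$ on the half-space $\{\nu^\top x\ge z\}$. For $x$ in the first set and $x'$ in the second,

$$\|k(x)\|\le L(z-\nu^\top x)\le L\|x-x'\|.$$

So $\pi$ is well defined and $L$-Lipschitz on the union. We extend it to $\mathbb R^n$ by Kirszbraun's theorem [17], which states that an $L$-Lipschitz map from a subset of one Euclidean space to another has an $L$-Lipschitz extension to the whole space.

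Traveling along a line at speed $\|\pi(x)\|+\eta$ requires $\|w\|\le2(\|\pi\|+\eta)$. It therefore costs at most $2(\|\pi\|+\eta)$ per unit length. Reach a point of $\mathcal O$ near $x^*$ with energy less than $r^2/2$. Then travel in this way to $x^*$, and along the ray $x^*+t\nu$ until the state is outside $\mathcal C$.

The ray meets the half-space at $t=\|k(x^*)\|/L$, so $\|\pi(x^*+t\nu)\|\le(\|k(x^*)\|-Lt)_+$. Up to an arbitrarily small error, the total energy is at most

$$\frac{r^2}{2}+\frac{\|k(x^*)\|^2}{L}\le\frac{r^2}{2}\Big(1+\frac\ell L\Big).$$

Apply Proposition 1 and let $r^2/2\downarrow v$.

For part 3, $\mathcal A_H$ is the ball of radius $R$, where $R^2=v(1-e^{-2\ell H})/\ell$. Let $\pi$ be $L$-Lipschitz and equal to $k$ on this ball. At radius $y$, its inward component is at least

$$\phi(y)=\min\{\ell y,\ \ell R-L(y-R)\}.$$

This is nonnegative up to $y^*=R(1+\ell/L)<2\sqrt{v/\ell}$. While $y=\|x\|\le y^*$, we have almost everywhere

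$$\frac{d}{dt}\Big(2\int_0^y\phi\Big)\le2\phi(y)\big(\|w\|-\phi(y)\big)\le\tfrac12\|w\|^2 .$$

Reaching $\partial\mathcal C$ therefore costs at least

$$2\int_0^{y^*}\phi=v(1-e^{-2\ell H})\Big(1+\frac\ell L\Big).$$

Parts 2 and 3 of Proposition 1 finish the proof. ∎

For a ball with barrier $h=\frac12(R_0^2-\|x\|^2)$, the expert $k=-\varphi x$ satisfies (4) on $\mathcal C$ with $a=b=0$. When $R_0\ge2\sqrt{v/\varphi}$, its exponent is exactly $1+\varphi/L$. The robustness parameter of [4] thus does improve the guarantee from rollouts. A learner must have $L\ge\varphi$ to fit this expert, however, so no choice of $\varphi$ raises the exponent above $2$.

### C. Scope of the Results

The rates are asymptotic in the sense of Definition 3. They cover plants of the form (1), which excludes the nonholonomic car in [4]. We have not determined whether the exact bound in part 2 of Theorem 4 extends to non-gradient experts; part 1 gives it only to first order in $1/L$.

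The lower bounds do not say that a particular training algorithm will return an unsafe controller. They say that fitting the rollouts and bounding the Lipschitz constant cannot rule one out. A stronger guarantee needs another ingredient, such as injected noise, a restricted policy class, a safety filter, or the boundary samples of [4].
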